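# Exact Shallow ReLU Barrier Certificates Can Need Exponential Width for Convex Sets in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Xue, Wu and Xue verify a ReLU neural barrier certificate by examining its valid linear regions. Their method assumes that the certificate vanishes exactly on the boundary of the certified set. We ask what this assumption costs when that set is a prescribed convex polytope with $k$ facets and the network has one hidden layer. Without the assumption, $k$ neurons suffice. With it, $O(k)$ neurons suffice in the plane, but we prove that the worst-case width is $2^{\Theta(k)}$ in every fixed dimension $n\ge3$. The lower bound allows arbitrary real weights. For our three-dimensional polytopes it also forces exponentially many valid linear regions, whereas two hidden layers need only $(k+1)^2$ neurons. These polytopes are generic members of an explicit family. In dimension four, the width bound also holds for integer data of polynomial bit length. The bounds concern exact representation, not certificates that may enlarge the set.

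## 1 Introduction

A continuous-time system is safe when no trajectory leads from its initial set to its unsafe set. A barrier certificate proves safety through a positively invariant superlevel set that separates the two (Prajna and Jadbabaie 2004). When the certificate is a ReLU network, this set is polyhedral and can be checked exactly (Zhang et al. 2023, 2024).

Ren et al. (2025) reduce the invariance check to one inequality on each *valid linear region*. Enumerating these regions dominates their running times, for networks with both one and two hidden layers. They assume that the certificate is zero on the boundary of its superlevel set and positive in the interior.

This assumption excludes the obvious network for a convex polytope $\{p_1\ge0,\dots,p_k\ge0\}$, namely $-\sum_i\max\{0,-p_i\}$, which vanishes on the whole polytope. We therefore ask: **how large must a one-hidden-layer certificate for a given convex polytope be if it is to satisfy the assumption?**

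Results on representing functions do not settle this question, because only the sign of the certificate is prescribed. One hidden layer cannot compute $\max\{0,x_1,x_2\}$ (Mukherjee and Basu 2017), while two compute every continuous piecewise linear function (Brunck et al. 2026). The exponential separations between fixed depths of Eldan and Shamir (2016) and Safran (2026) let the dimension grow. Those of Telgarsky (2016), and of Amrami and Goldberg (2021) for convex polygons, let the depth grow. We know of no published superpolynomial separation for convex decision regions with both dimension and depth fixed.

We obtain such a separation in $\mathbb R^3$. If the plane of a neuron crosses a facet, its crease there must be cancelled by another neuron. This alone gives little, since the second plane may be almost parallel to the facet and cross few others. Our main step is a conservation law at vertices of degree four. It involves only the planes that separate two fixed vertices, so the required cancellations stay within one family. We then show that this family is exponentially large.

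The closest earlier work on such cancellation patterns is in discrete tomography. For almost all sets of $m$ directions, distinct planar point sets with equal X-rays have size $2^{\Omega(m/\log m)}$ (Matoušek, Přívětivý and Škovroň 2008). Special directions allow polynomial size (Alpers and Larman 2015). Our cancellations are not parallel projections, so we prove the bound we need directly.

The contributions are as follows.

- We give convex polytopes in $\mathbb R^3$ with $k$ facets whose exact one-hidden-layer representations need $2^{\Omega(k)}$ neurons and valid linear regions (Theorem 1). For the width, both the dimension and the order of the exponent are optimal (Theorem 2).
- In $\mathbb R^4$ we obtain exponential width from integer data of polynomial bit length (Theorem 3).
- We give safety problems, necessarily without slack in the sense of Remark 2, for which every one-hidden-layer certificate satisfying the assumption is exponentially large (Theorem 4).

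All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

The interior, boundary and complement of a set $S$ are $\operatorname{Int}S$, $\partial S$ and $S^c$. A *polytope* is always convex, bounded and full-dimensional. We write it as $P=\{x: p_i(x)\ge0,\ i=1,\dots,k\}$, with one affine function $p_i$ per facet. A *ridge* is a face of codimension two. For a polynomial $g(t)$, the coefficient of $t^r$ is $g_r$.

### 2.2 ReLU Neural Network

Let $\sigma(r)=\max\{0,r\}=(r+|r|)/2$. By merging neurons that have the same zero hyperplane, a network with one hidden layer of $N$ neurons can be written as

$$h=a_0+\sum_{a\in H}c_a|a|,\qquad |H|\le N. \tag{1}$$

Here $a_0$ is affine, every $c_a$ is nonzero, and the elements of $H$ are nonconstant affine functions with distinct zero hyperplanes. We call them the *hinges* of $h$. A hinge can be rescaled if $c_a$ is adjusted accordingly. It *separates* two points $v,v'$ if $a(v)a(v')<0$.

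A network of any depth is affine on each activation region. Following Ren et al., a full-dimensional activation region is a *valid linear region* if the zero hyperplane of this affine function meets its interior or cuts out one of its facets.

### 2.3 Positive Invariance and Barrier Certificate

Consider $\dot x=f(x)$ with $f$ locally Lipschitz. The initial set $S_I$ and the unsafe set $S_U$ are nonempty, open and connected. A continuous function $h$ is a *barrier certificate* if $\mathcal C=\{h\ge0\}$ contains $S_I$, is disjoint from $S_U$, and is positively invariant.

**Assumption 1** (Ren et al. 2025). We have $\partial\mathcal C=\{h=0\}$ and $\operatorname{Int}\mathcal C=\{h>0\}\ne\emptyset$, and $\mathcal C$ is the closure of its interior.

For a ReLU network satisfying Assumption 1, their Theorem 3 states that $\mathcal C$ is positively invariant if and only if

$$w_{\mathcal X}^\top f(x)\ge0\quad\text{for all }x\in\partial\mathcal C\cap\mathcal X \tag{2}$$

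for every valid linear region $\mathcal X$. Here $w_{\mathcal X}$ is the gradient of $h$ on $\mathcal X$.

**Definition 1** (Exact width). A network *represents* a polytope $P$ if it is positive on $\operatorname{Int}P$, zero on $\partial P$ and negative on $P^c$. Equivalently, $\mathcal C=P$ and Assumption 1 holds. Let $W(P)$ be the least width of a one-hidden-layer network representing $P$. Let $W_n(k)$ be the maximum of $W(P)$ over polytopes in $\mathbb R^n$ with at most $k$ facets.

## 3 Width of Exact Certificates

Three elementary constructions provide the benchmarks for our lower bounds.

**Proposition 1.** Let $P\subset\mathbb R^n$ be a polytope with $k$ facets.

1. $W(P)\le3^k$.
2. If $n=2$ and $k\ge4$, then $W(P)\le k$.
3. A network with two hidden layers and $(k+1)^2$ neurons represents $P$. For $n=3$ it has $O(k^9)$ full-dimensional activation regions.

### 3.1 A Family of Polytopes in Dimension Three

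Call $\tau=(t_1,\dots,t_m)\in\mathbb R^m$ *admissible* if $t_1>1$ and $t_{j+1}>t_j+2$ for all $j<m$. Let $T=\{t_j-1,\,t_j,\,t_j+1:1\le j\le m\}$ and define

$$v=(0,1,0),\qquad v'=(0,0,1),\qquad \gamma(t)=\frac{(t,t^2,t^3)}{1+t^2+t^3},$$

$$P_\tau=\operatorname{conv}\big(\{v,v'\}\cup\gamma(T)\big).$$

We identify a polynomial $g$ of degree at most three with the affine function

$$a_g(x)=g_0(1-x_2-x_3)+g_1x_1+g_2x_2+g_3x_3 .$$

This is a linear bijection onto the affine functions on $\mathbb R^3$, and

$$a_g(v)=g_2,\qquad a_g(v')=g_3,\qquad a_g(\gamma(t))=\frac{g(t)}{1+t^2+t^3}. \tag{3}$$

**Proposition 2.** For admissible $\tau$, the polytope $P_\tau$ has $6m$ facets, all triangles. Their vertex sets are:

- $\{v,\gamma(s),\gamma(s')\}$ and $\{v',\gamma(s),\gamma(s')\}$, for consecutive $s<s'$ in $T$;
- $\{v,v',\gamma(\min T)\}$ and $\{v,v',\gamma(\max T)\}$.

### 3.2 A Conservation Law

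Given a network (1) on $\mathbb R^3$, let $X$ be the set of its hinges that separate $v$ and $v'$. By (3), we can rescale them to be monic cubics $g$ with $g_2<0$. Let $c_g$ be their coefficients after rescaling. For signs $\varepsilon,\eta\in\{\pm1\}$, define the linear operator

$$L_{\varepsilon\eta}\,g=g'(t)+g_3+\varepsilon g_2+3\eta g_3t .$$

Each $g\in X$ gives four polynomial vectors

$$\varepsilon\eta\,c_g\,\big(g,\;L_{\varepsilon\eta}g\big)\in\mathbb R[t]^2. \tag{4}$$

**Proposition 3.** Let $\tau$ be admissible and let the network (1) vanish on $\partial P_\tau$. Fix $j$ and evaluate all the vectors (4) at $t=t_j$. For every line through the origin of $\mathbb R^2$, the resulting vectors on that line sum to zero.

Only two facets contain both $v$ and $v'$. Nevertheless, Proposition 3 imposes $m$ cancellation conditions on $X$, whatever the other hinges are. The next proposition shows that such conditions are expensive.

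**Proposition 4.** For every $m\ge1$ there is a nonzero polynomial $Q_m$ in $m$ variables, with rational coefficients, that has the following property. Let $\tau\in\mathbb R^m$ satisfy $Q_m(\tau)\ne0$. Let $Y\subset\mathbb R[t]^2$ be a finite nonempty set of nonzero vectors with entries of degree at most three. Suppose that:

1. for distinct $u,\tilde u\in Y$, the polynomial $\det(u,\tilde u)$ is nonzero;
2. whenever $u\in Y$ and $u(t_j)\ne0$, there is $\tilde u\in Y\setminus\{u\}$ such that $\tilde u(t_j)$ is a nonzero multiple of $u(t_j)$.

Then $|Y|\ge(3/2)^{\lfloor m/13\rfloor}$.

### 3.3 Lower Bounds

Combining the last two propositions gives the main result.

**Theorem 1.** Let $\tau$ be admissible with $Q_m(\tau)\ne0$, and put
$$N_m=\tfrac14(3/2)^{\lfloor m/13\rfloor}.$$
Every one-hidden-layer ReLU network that is zero on $\partial P_\tau$ and positive on $\operatorname{Int}P_\tau$ has at least $N_m$ neurons and at least $\sqrt{N_m}$ valid linear regions.

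The hypothesis holds on an open dense subset of the admissible tuples, of full measure. It also holds for some integer tuples, because the admissible set contains arbitrarily large integer grids.

**Theorem 2.** We have $W_2(k)=O(k)$, and $W_n(k)=2^{\Theta(k)}$ for every fixed $n\ge3$.

Theorem 1 gives no bound on the bit length of a hard instance. In dimension four a different argument gives one.

**Theorem 3.** For every $m\ge2$ there is a polytope $P\subset\mathbb R^4$ with $m+4$ facets, defined by integer coefficients of $O(m^4)$ bits, such that $W(P)\ge2^{m/12}$. There is also an explicit such polytope, with coefficients of $O(m)$ bits, for which $W(P)\ge2^{\sqrt m/3}$.

**Remark 1.** The lower bounds use only the form (1). They therefore also cover leaky ReLU and PReLU activations, and affine skip connections.

## 4 Consequences for Verification

Let $P=P_\tau$ be as in Theorem 1, let $k=6m$, and fix $o\in\operatorname{Int}P$. We consider two safety problems. The first has linear dynamics. In the second, the initial and unsafe sets may be arbitrarily far apart.

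- **(a)** The system is $\dot x=o-x$, with $S_I=\operatorname{Int}P$ and $S_U=P^c$.
- **(b)** The system is $\dot x=|\min_ip_i(x)|\,(x-o)$. The set $S_I$ is any open ball about $o$ contained in $P$, and $S_U$ is the complement of any closed ball containing $P$.

**Theorem 4.** The following hold for each of these problems.

1. There are one-hidden-layer ReLU barrier certificates satisfying Assumption 1. All of them have $2^{\Omega(k)}$ neurons and $2^{\Omega(k)}$ valid linear regions.
2. There is a two-hidden-layer certificate satisfying Assumption 1 with $(k+1)^2$ neurons and $O(k^9)$ valid linear regions.
3. Without Assumption 1, there is a one-hidden-layer certificate with $k$ neurons.

Thus, for these problems, a verifier that relies on Assumption 1 and visits every valid linear region takes exponential time on every correct one-hidden-layer certificate, however it was trained.

**Remark 2.** Slack removes this cost. Suppose a polytope $P\supset S_I$ has positive distance from $S_U$, and $\nabla p_i^\top f>0$ on its $i$-th facet for every $i$. For $\delta>0$, the concave network $\delta-\sum_i\sigma(-p_i)$ satisfies Assumption 1. For small $\delta$ its superlevel set avoids $S_U$. By compactness, each of its zeros $x$ with $p_i(x)\le0$ then satisfies $\nabla p_i^\top f(x)>0$. Hence (2) holds, and $k$ neurons certify a slightly larger set.

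## 5 Conclusion

Requiring a one-hidden-layer certificate to vanish only on the boundary of a prescribed convex polytope raises its worst-case width from at most $k$ to $2^{\Theta(k)}$. This happens from dimension three onward, and a second hidden layer reduces the cost to quadratic. We leave open whether exponential width occurs in dimension three for data of polynomial bit length, or in a fixed dimension for simple polytopes.

## Appendix

### A Auxiliary Lemmas and Proofs

**Lemma 1.** Suppose the network (1) vanishes on a facet $F$, and a hinge $a$ takes both signs on $F$. Then
$$\sum_b c_b|\lambda_b|=0,$$
where $b$ ranges over the hinges with $b|_F=\lambda_b\,a|_F$ for some $\lambda_b\ne0$. In particular, there is such a hinge other than $a$.

*Proof.* The zero set of $a$ meets the relative interior of $F$. Near a generic point of this intersection, every term of (1) outside the stated sum is affine on $F$. The terms in the sum add up to $(\sum_bc_b|\lambda_b|)\,|a|$ on $F$. Since $|a|$ is not affine there, its coefficient is zero. ∎

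**Lemma 2.** Let $R$ be a ridge of a polytope $P$, and suppose the two facets containing it are $\operatorname{conv}(R\cup\{v\})$ and $\operatorname{conv}(R\cup\{v'\})$. If the network (1) is zero on $\partial P$ and positive on $\operatorname{Int}P$, then some hinge separates $v$ and $v'$.

*Proof.* Choose $x$ in the relative interior of $R$ such that every hinge vanishing at $x$ vanishes on $R$. For small $s>0$, consider the segment from $x+s(v-x)$ to $x+s(v'-x)$. Its endpoints lie in the relative interiors of different facets, so its midpoint lies in $\operatorname{Int}P$.

A hinge with $a(x)\neq0$ has constant sign on the segment. Any other hinge has endpoint values $s\,a(v)$ and $s\,a(v')$. If no hinge separates $v$ and $v'$, then $h$ is affine on the segment. It vanishes at both ends and hence at the midpoint, a contradiction. ∎

### B Proof of Proposition 1

**1.** For $y\in\mathbb R^k$ put
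$$G(y)=\int_0^\infty\prod_{i=1}^k(1-\cos\omega y_i)\,\frac{d\omega}{\omega^2}.$$
This is zero if some $y_i=0$ and positive otherwise. The product equals
$$\sum_{s\in\{-1,0,1\}^k}(-\tfrac12)^{\|s\|_1}\cos(\omega\, s\cdot y),$$
and its coefficients sum to zero. The classical identity $\int_0^\infty(1-\cos\omega r)\,\omega^{-2}d\omega=\pi|r|/2$ and the symmetry $s\mapsto-s$ give
$$G(y)=-\pi\sum_s(-\tfrac12)^{\|s\|_1}\sigma(s\cdot y).$$

Let $K$ exceed the Lipschitz constant of $G$. Then $G(y)<K|y_i|$ whenever $y_i\ne0$. Hence $G(p_1,\dots,p_k)-K\sum_i\sigma(-p_i)$ represents $P$. All its neurons have the form $\sigma(\sum_is_ip_i)$, so there are at most $3^k$.

**2.** For each vertex, let $a_i$ be the affine function equal to $1$ there and to $0$ at the two neighbouring vertices. It is negative at the remaining vertices. The concave function $h=1-\sum_i\sigma(a_i)$ is therefore zero on every edge.

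Since $k\ge4$, the lines $\{a_i=0\}$ cross $\operatorname{Int}P$. Their creases have the same sign and cannot cancel, so $h$ is not identically zero on $P$. Concavity now gives $h>0$ on $\operatorname{Int}P$ and $h<0$ on $P^c$.

**3.** We adapt the approximate maximum network of Safran, Reichman and Valiant (2023). Put $q_i=p_i-\sum_{j\ne i}\sigma(p_i-p_j)$. Then $q_i\le\min_jp_j$, with equality when $p_i$ is minimal. Hence
$$h=\sum_i\sigma(q_i)-\sigma\Big(\sum_i\sigma(-p_i)\Big)$$
has the same sign as $\min_jp_j$.

The first layer consists of the $k^2+k$ neurons $\sigma(p_i-p_j)$ and $\sigma(\pm p_i)$. The second layer has $k+1$ neurons. In $\mathbb R^3$ the first layer creates $O(k^6)$ regions, and the second divides each into $O(k^3)$. ∎

### C Proof of Proposition 2

For consecutive $s<s'$ in $T$, consider
$$(t-s)(t-s')(t+s+s')\qquad\text{and}\qquad(t-s)(t-s').$$
Both vanish at $s,s'$ and are positive on the rest of $T$. Their coefficient pairs $(g_2,g_3)$ are $(0,1)$ and $(1,0)$. By (3), they define the first two kinds of facet. The polynomials $t-\min T$ and $\max T-t$ define the last two facets.

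This gives $2(3m-1)+2=6m$ facets. By Euler's formula, a three-dimensional polytope with $3m+2$ vertices has at most $2(3m+2)-4=6m$ facets. ∎

### D Proof of Proposition 3

Write $t=t_j$. Nonzero vectors on the vertical line come from those $g\in X$ with $g(t)=0$. The four vectors of each such $g$ sum to zero, because $\sum_{\varepsilon,\eta}\varepsilon\eta L_{\varepsilon\eta}=0$. It remains to treat a line of finite slope $s$. Let $\chi$ be the indicator function of $\{s\}$.

Consider *all* hinges $g$ with $g(t)\ne0$, including those outside $X$. Normalize them by $\bar g=g/g(t)$, so that their coefficients in (1) become $\bar c_g=c_g|g(t)|$. Put
$$r_\pm=\bar g(t\pm1),\qquad\alpha=2\bar g_2,\qquad\beta=6t\,\bar g_3 .$$
Since $\bar g$ has degree at most three and $\bar g(t)=1$,
$$r_++r_--2=\alpha+\beta,\qquad (L_{\varepsilon\eta}\bar g)(t)=\tfrac12(r_+-r_-+\varepsilon\alpha+\eta\beta).$$

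Define $D_g=\sum_{\varepsilon,\eta}\varepsilon\eta\,\chi\big((L_{\varepsilon\eta}\bar g)(t)\big)$. The two identities above give two expressions for it:

$$D_g=\big[\chi(r_+-1)-\chi(r_+-1-\alpha)\big]+\big[\chi(1-r_-)-\chi(1-r_-+\alpha)\big], \tag{5}$$

$$D_g=\big[\chi(r_+-1)-\chi(r_+-1-\beta)\big]+\big[\chi(1-r_-)-\chi(1-r_-+\beta)\big]. \tag{6}$$

Consider the facet with vertices $v,\gamma(t),\gamma(t+1)$. By (3), two normalized hinges have proportional restrictions to it exactly when they have the same pair $(\alpha,r_+)$. A hinge vanishing at $\gamma(t)$ cannot restrict to a nonzero multiple of a normalized one. If $\alpha<0$, the hinge is negative at $v$ and positive at $\gamma(t)$.

Lemma 1 therefore shows that the $\bar c_g$ sum to zero over each class with fixed $(\alpha,r_+)$ and $\alpha<0$. The facet with vertices $v,\gamma(t),\gamma(t-1)$ gives the same conclusion for $(\alpha,r_-)$. The first bracket in (5) depends only on $(\alpha,r_+)$, and the second only on $(\alpha,r_-)$. Hence
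$$\sum_{g:\ \alpha<0}\bar c_gD_g=0.$$
Since $t>0$, the same argument applies to (6) and the two facets containing $v'$ and $\gamma(t)$. It gives
$$\sum_{g:\ \beta<0}\bar c_gD_g=0.$$

Subtract the second equation from the first. Hinges with $\alpha<0$ and $\beta<0$ cancel. Hinges with $\alpha\beta=0$ have $D_g=0$, by (5) or (6). The remaining hinges have $\alpha\beta<0$, so they are exactly the members of $X$ with $g(t)\ne0$. Each appears with the sign of $\beta$, which for monic $g$ is the sign of $g(t)$. Therefore
$$\sum_{g\in X,\ g(t)\ne0}\ \sum_{\varepsilon,\eta}\varepsilon\eta\,c_g\,g(t)\;\chi\!\left(\frac{(L_{\varepsilon\eta}g)(t)}{g(t)}\right)=0.$$
Thus the first coordinates of the vectors on the line of slope $s$ sum to zero, and so do the vectors themselves. ∎

### E Proof of Proposition 4

First suppose that $t_1,\dots,t_m$ are algebraically independent over $\mathbb Q$. We construct a matrix with $|Y|$ rows and exponentially large rank.

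**Conjugates.** By hypothesis 1, there is an integer $d$ such that
$$\det(u,\tilde u)(t_j+d)\ne0\quad\text{for all }j\text{ and all distinct }u,\tilde u\in Y .$$
Extend $t_1,\dots,t_m$ to a transcendence basis of $\mathbb C$. For each $i$ there is then a field automorphism $\rho_i$ of $\mathbb C$ with $\rho_i(t_i)=t_i-d$ and $\rho_i(t_j)=t_j$ for $j\ne i$. Let $u^{(i)}$ be obtained by applying $\rho_i$ to the coefficients of $u$. Then

$$u^{(i)}(t_j)=\rho_i\big(u(t_j)\big)\quad(i\ne j),\qquad u^{(j)}(t_j)=\rho_j\big(u(t_j+d)\big). \tag{7}$$

For a nonempty set $B\subset\{1,\dots,m\}$, let $M_B(t)$ be the matrix whose row indexed by $u\in Y$ is $\bigotimes_{i\in B}u^{(i)}(t)$. Let $R_B$ be its rank over $\mathbb C(t)$. Then $1\le R_B\le|Y|$.

**Doubling.** We claim that for $j\notin B$,

$$R_{B\cup\{j\}}\ge2\operatorname{rank}M_B(t_j). \tag{8}$$

Let $z$ be a nonzero row of $M_B(t_j)$, indexed by $u$. By (7), $u(t_j)\ne0$, so hypothesis 2 supplies $\tilde u$. The first identity in (7) shows that the row of $\tilde u$ is a nonzero multiple of $z$. The second identity and the choice of $d$ show that $u^{(j)}(t_j)$ and $\tilde u^{(j)}(t_j)$ span $\mathbb C^2$.

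The corresponding two rows of $M_{B\cup\{j\}}(t_j)$ therefore span $z\otimes\mathbb C^2$. This holds for every nonzero row $z$, so the rank at $t_j$ doubles. Evaluation cannot increase rank, and (8) follows.

**Loss of rank under evaluation.** We count the zeros of a minor, as in constructions of subspace designs (Guruswami and Kopparty 2016). Let $b=|B|<m$ and choose a nonzero $R_B\times R_B$ minor of $M_B(t)$. Its degree is at most $3bR_B$. At $t_j$ it vanishes to order at least $R_B-\operatorname{rank}M_B(t_j)$, because constant row operations make that many rows divisible by $t-t_j$. Hence some $j\notin B$ satisfies
$$\operatorname{rank}M_B(t_j)\ge R_B\Big(1-\frac{3b}{m-b}\Big).$$

If $b\le m/13$, the last factor is at least $3/4$, so (8) gives $R_{B\cup\{j\}}\ge\frac32R_B$. Starting from a singleton, we can take $\lfloor m/13\rfloor$ such steps. This proves $|Y|\ge(3/2)^{\lfloor m/13\rfloor}$.

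**Removing algebraic independence.** Let $E$ be the set of $\tau\in\mathbb R^m$ for which some $Y$ satisfies the hypotheses and violates the bound. Such a set $Y$ is described by boundedly many real coefficients. By the Tarski–Seidenberg theorem, $E$ is defined by sign conditions on finitely many nonzero rational polynomials. Let $Q_m$ be their product.

A point of $E$ with $Q_m\ne0$ would be an interior point of $E$. But algebraically independent tuples are dense in $\mathbb R^m$, and none of them lies in $E$. Thus $E\subset\{Q_m=0\}$. ∎

### F Proof of Theorem 1

Apply Lemma 2 to the edge joining $\gamma(s)$ and $\gamma(s')$, for consecutive $s,s'\in T$. It shows that $X\ne\emptyset$.

For a rational function $\varphi$, let $u_\varphi$ be the sum of the vectors (4) over all triples $(g,\varepsilon,\eta)$ with $L_{\varepsilon\eta}g/g=\varphi$. Let $Y$ be the set of nonzero $u_\varphi$. Then $|Y|\le4|X|$, and all entries have degree at most three. We check the remaining hypotheses of Proposition 4.

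**Hypothesis 1.** Each $u_\varphi\in Y$ is a nonzero multiple of $(1,\varphi)$. Distinct members therefore have nonzero determinant.

**Hypothesis 2.** Fix $j$. Assign to $\varphi$ the line of slope $\varphi(t_j)$, or the vertical line if $t_j$ is a pole. Every summand of $u_\varphi(t_j)$ lies on this line. By Proposition 3, the vectors $u_\varphi(t_j)$ assigned to any one line sum to zero. If one of them is nonzero, then so is another.

**Nonemptiness.** Order real rational functions by their values for large positive $t$. Each $g\in X$ has $g_3=1$ and $g_2<0$, so the largest of its four quotients is attained only at $(\varepsilon,\eta)=(-1,+1)$. Write $L=L_{-1,+1}$, and let $\varphi$ be the largest quotient over all triples.

Suppose that two distinct $g,\tilde g\in X$ attain $\varphi$. Then $q=g-\tilde g$ is nonzero, has degree at most two, and satisfies $Lq=\varphi q$. As $Lq=q'-q_2$, we get
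$$\lim_{t\to\infty}t\varphi(t)=\deg q\le2.$$
But $\varphi=Lg/g$ gives the limit $3$. Hence exactly one triple attains $\varphi$, and $u_\varphi\ne0$.

Proposition 4 now gives $|X|\ge N_m$, which proves the bound on neurons.

**Valid linear regions.** The plane of each hinge in $X$ crosses both facets that contain the edge $vv'$. It meets their planes in two distinct lines, and these lines determine it. One of the two facets, say $F$, is therefore crossed by at least $\sqrt{|X|}$ distinct lines.

The planes of the neurons thus divide $F$ into at least $\sqrt{|X|}$ two-dimensional cells. Each cell lies in a full-dimensional activation region that meets $\operatorname{Int}P_\tau$. Different cells give different regions, since some neuron has opposite signs on them. On each such region, $h$ is a nonzero affine function that vanishes on a two-dimensional subset. The region is therefore valid. ∎

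### G Proof of Theorem 2

Proposition 1 gives the upper bounds. For $n\ge3$, take $\tau$ as in Theorem 1. The polytope $P_\tau\times[-1,1]^{n-3}$ has $6m+2(n-3)$ facets. Setting the last $n-3$ inputs of a representing network to zero gives a network representing $P_\tau$. Now choose $m=\lfloor(k-2n+6)/6\rfloor$. ∎

### H Proof of Theorem 3

**The polytope.** Let $e_1,\dots,e_m$ be distinct positive integers, and put $\theta_i=2^{e_i}$. Define a polygon $\Pi$ by
$$x_1\ge0,\qquad x_2\le1+\max_i\theta_i^2,\qquad\theta_i^2-2\theta_ix_1+x_2\ge0\quad(1\le i\le m).$$
The last $m$ lines are tangent to the parabola $x_2=x_1^2$, and $\Pi$ has $m+2$ edges.

Let $P$ be the convex hull of $\Pi\times\{(0,0)\}$, $v=(0,0,1,0)$ and $v'=(0,0,0,1)$. Its facets are given by $x_3\ge0$, $x_4\ge0$, and the inequalities of $\Pi$ with each constant term multiplied by $x_0:=1-x_3-x_4$. In particular, the $m$ facets defined by $p_i=\theta_i^2x_0-2\theta_ix_1+x_2$ contain both $v$ and $v'$.

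Let the network (1) represent $P$. By Lemma 2, applied to the ridge $\Pi$, some hinge separates $v$ and $v'$. Normalize all such hinges as
$$z_2x_0-2z_1x_1+z_0x_2+x_3+\beta x_4,\qquad\beta<0 .$$
Fix a value of $\beta$ that occurs, and let $Z$ be the set of corresponding triples $(z_0,z_1,z_2)$.

By Lemma 1, each of these hinges is proportional to another hinge on the facet $\{p_i=0\}$. This facet contains $v$ and $v'$, so after normalization the two differ by a nonzero multiple of $p_i$. Consequently, every line in direction $(1,\theta_i,\theta_i^2)$ that meets $Z$ contains at least two points of $Z$.

**Light levels.** Extend the 2-adic valuation to a real-valued valuation $\nu$ on $\mathbb R$, with $\nu(0)=\infty$, as in Monsky (1970). We use the heavy–light idea of Sleator and Tarjan (1983). Call $\lambda\in\mathbb R$ *light for $z\in Z$ in coordinate $r$* if
$$\big|\{y\in Z:\nu(y_r-z_r)>\lambda\}\big|\le\tfrac12\big|\{y\in Z:\nu(y_r-z_r)\ge\lambda\}\big| .$$
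These sets are nested and contain $z$. So $z$ has at most $\log_2|Z|$ light levels in each coordinate.

If $\nu(z_r-\tilde z_r)=\lambda$, then $\lambda$ is light in coordinate $r$ for at least one of $z,\tilde z$. Indeed, their left-hand sets are disjoint subsets of the same right-hand set.

Now let $z-\tilde z=\mu(1,\theta_i,\theta_i^2)$ with $\mu\ne0$. The three coordinates have valuations $\nu(\mu)$, $\nu(\mu)+e_i$ and $\nu(\mu)+2e_i$. Two of these are light for the same point, which therefore has light levels differing by $e_i$ or $2e_i$. On each line in this direction, at most one point lacks that property. Hence at least half of $Z$ has it.

Averaging over $i$, some point has the property for at least $m/2$ indices. Its set $\Lambda$ of light levels satisfies $|\Lambda|\le3\log_2|Z|$ and

$$\{e_i,2e_i\}\cap(\Lambda-\Lambda)\ne\emptyset\quad\text{for at least }m/2\text{ indices }i. \tag{9}$$

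**Explicit exponents.** Take $e_i=2i-1$. The $2m$ numbers $e_i,2e_i$ are distinct, so (9) gives $\binom{|\Lambda|}2\ge m/2$. Thus $|\Lambda|\ge\sqrt m$ and $|Z|\ge2^{\sqrt m/3}$. The coefficients of $P$ have $O(m)$ bits.

**Random exponents.** We use a count in the style of Erdős and Newman (1977). Choose the $e_i$ independently and uniformly from $\{1,\dots,m^4\}$, and put $\ell=\lceil m/2\rceil$.

A set $\Lambda$ of size at most $m/4$ satisfying (9) gives a directed multigraph on at most $m/4$ vertices. It has $\ell$ edges, each labelled by a different index $i$ and by a multiplier $1$ or $2$. There are at most $2^m(m^2/8)^\ell$ such labelled graphs.

In each graph a spanning forest has at most $m/4\le\ell/2$ edges. The exponents on the forest determine those on all other edges. A given graph is therefore realized with probability at most $(m^4)^{-\ell/2}$. The probability that any is realized is at most $2^m8^{-\ell}\le2^{-m/2}$.

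The probability of a repeated exponent is at most $1/(2m^2)$. For $m\ge2$ these two bounds sum to less than one. So there are distinct exponents for which (9) forces $|\Lambda|>m/4$. For them $|Z|\ge2^{m/12}$, and the coefficients of $P$ have $O(m^4)$ bits. ∎

### I Proof of Theorem 4

We show that in both problems a continuous function is a barrier certificate exactly when $\mathcal C=P$.

In (a), $P$ is positively invariant by convexity. The initial and unsafe set conditions force $\operatorname{Int}P\subset\mathcal C\subset P$.

In (b), the equilibria are $o$ and the points of $\partial P$. Every other trajectory moves outward along a ray from $o$. By uniqueness of solutions, $P$ is positively invariant. Every point of $\operatorname{Int}P$ is reached from $S_I$, and every trajectory starting in $P^c$ reaches $S_U$. Again $\operatorname{Int}P\subset\mathcal C\subset P$.

Since $\mathcal C$ is closed, $\mathcal C=P$ in both cases. The certificates satisfying Assumption 1 are therefore exactly the networks representing $P$. Assertion 1 follows from Proposition 1(1) and Theorem 1, and assertion 2 from Proposition 1(3). The network $-\sum_i\sigma(-p_i)$ proves assertion 3. ∎
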